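\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\sv}{\boldsymbol{\nu}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Telescoping Proof of the Regret Bound for the Universal Switching Beamformer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive beamformer in a changing environment must decide how much of the past to remember. The Universal Switching Beamformer (USB) of Mittal, Corey, Buck and Singer blends all memory lengths, and its regret over $n$ snapshots with $k$ changes is of order $k\ln(n/k)$. The original analysis passes through a mixture over exponentially many segmentations and imports two further bounds. Here the result is obtained from the update equations in three short steps. The regret on any interval is controlled by its length and by the ratio of the beamformer's own reset weights at its two ends, and these ratios cancel over consecutive intervals. The algorithm and the leading constants are unchanged, the $O(k)$ remainder becomes explicit, and the only outside facts used are Jensen's inequality and the arithmetic--geometric mean inequality. The oracle in the bound switches among restarted adaptive beamformers. It is shown separately that an oracle fitting Capon weights in hindsight requires an additional dimension-dependent term, and such a term is supplied.
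\end{abstract}

\begin{IEEEkeywords}
Adaptive beamforming, non-stationary environments, sequential prediction, tracking regret.
\end{IEEEkeywords}

\section{Introduction}
Adaptive beamformers suppress interference by learning its spatial structure from past snapshots. The minimum power distortionless response (MPDR) beamformer \cite{capon} and the dominant mode rejection (DMR) beamformer \cite{dmr} both do so through a sample covariance matrix, which becomes misleading once the scene changes. The universal switching beamformer (USB) of Mittal, Corey, Buck and Singer \cite{usb} therefore starts a new estimate at every snapshot and blends the resulting beamformers according to their output power. The main theorem of \cite{usb} bounds its regret against an oracle that chooses $k$ reset times in hindsight.

The proof in \cite{usb} follows Kozat and Singer \cite{kozat}, who adapted the transition diagram of Willems \cite{willems} to squared error. A prior is placed on all segmentations, the recursion is shown to compute the resulting mixture, and the mixture is bounded below by one of its terms. A redundancy bound for the Krichevsky--Trofimov (KT) weights \cite{kt} and a guarantee for the beamformer used within a segment \cite{buck} are then added. Streamlined general treatments, including \cite{gyorgy,mourtada,gokcesu} and the run-length model of \cite{koolen}, likewise reduce the regret to the weight of a whole path. To apply them to the USB, that weight and the regret within each segment must still be bounded separately.

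A more elementary tradition follows the weight of a single expert through time. It originates in the analysis of Fixed Share by Herbster and Warmuth \cite{herbster}; see also \cite{mirror}. Hazan and Seshadhri \cite{hazan} use it to bound the regret on each interval, and Adamskiy, Koolen, Chernov and Vovk \cite{adamskiy} recover the tracking bounds of Fixed Share from such interval bounds. These arguments are the closest to the one given here. They rely on a floor, fixed in advance, for the weight at the start of an interval. In the USB the reset weight depends on the data. Its evident floor at time $s$ is $1/(2s)$, which gives regret of order $k\ln n$ and loses the stated $k\ln(n/k)$.

The observation of this paper is that the interval argument needs no floor. If the USB does badly on an interval, the state born at the start of that interval gains weight, and this raises the reset weight with which the next interval begins. Keeping the reset weight in the inequality at both ends makes it cancel. A second cancellation, between the two levels of blending, removes the need for a separate guarantee within segments. No distribution on paths is constructed, no equivalence between a recursion and a mixture is verified, and no earlier regret or redundancy bound is invoked. Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:capon}, on which the proof does not depend, resolves an ambiguity in the description of the oracle in \cite{usb}.

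\section{Signal Model}
Let $\x[1],\x[2],\dots\in\mathbb{R}^N$ be arbitrary snapshots with $\|\x[t]\|^2\le A_x$, where $N$ is the number of sensors times the filter length. The steering vector $\sv$ has unit norm. A weight vector $\w$ is distortionless if $\sv^T\w=1$, and its loss at time $t$ is the output power $(\w^T\x[t])^2$.

A bank of $D+1$ adaptive beamformers is started at each time $s$. At time $t\ge s$, member $d\in\{0,\dots,D\}$ applies a distortionless vector $\w_{s,d}[t]$ computed from $\x[s],\dots,\x[t-1]$, with $\w_{s,d}[s]=\sv$. In \cite{usb} it is the DMR beamformer of dominant dimension $d$, but any rule is allowed here. As in \cite{usb}, the weights are assumed to satisfy $\|\w_{s,d}[t]\|^2\le A_w$. The outputs $z_{s,d}[t]=\w_{s,d}^T[t]\x[t]$ therefore obey
\begin{equation}
z_{s,d}[t]^2\le\kappa\triangleq A_xA_w. \label{eq:range}
\end{equation}

Let $z_u[t]$ be the output of the USB. Its regret on the interval $[s,t)$ against member $d$ is
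\begin{equation}
r_d(s,t)=\sum_{j=s}^{t-1}\left(z_u[j]^2-z_{s,d}[j]^2\right).
\end{equation}
Having seen all the data, the oracle selects times $1=t_0<t_1<\dots<t_{k+1}=n+1$ and a member $d_i$ for each segment. The regret against its best selection is
\begin{equation}
R_k[n]=\max_{\{t_i\},\{d_i\}}\ \sum_{i=1}^{k+1}r_{d_i}(t_{i-1},t_i). \label{eq:regret}
\end{equation}

\section{Universal Switching Beamformer}
The recursion is recalled first, and the bound is then derived from it.

\subsection{The Sequential Algorithm}
Write $f(z)=\exp(-z^2/(2\kappa))$. State $s$ blends the bank started at time $s$, giving the universal DMR beamformer of \cite{buck} in exponential-weights form. Starting from $\beta_s(s,d)=1/(D+1)$,
\begin{equation}
\begin{aligned}
z_s[t]&=\sum_{d=0}^{D}\beta_t(s,d)\,z_{s,d}[t],\\
\beta_{t+1}(s,d)&=\frac{\beta_t(s,d)f(z_{s,d}[t])}{\sum_{d'}\beta_t(s,d')f(z_{s,d'}[t])}.
\end{aligned}\label{eq:inner}
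\end{equation}
The USB blends the states in the same way:
\begin{equation}
\begin{aligned}
z_u[t]&=\sum_{s=1}^{t}p_t(s)\,z_s[t],\\
\mu_t(s)&=\frac{p_t(s)f(z_s[t])}{\sum_{s'}p_t(s')f(z_{s'}[t])}.
\end{aligned}\label{eq:outer}
\end{equation}
Its weight vector is the corresponding convex combination of the $\w_{s,d}[t]$, and so is causal and distortionless. Initially $b_1=p_1(1)=1$. Before each later snapshot, a state of age $a$ gives the fraction $1/(2a)$ of its weight to the new state:
\begin{align}
p_t(s)&=\left(1-\frac{1}{2(t-s)}\right)\mu_{t-1}(s),\quad s<t, \label{eq:stay}\\
b_t\triangleq p_t(t)&=\sum_{s<t}\frac{\mu_{t-1}(s)}{2(t-s)}. \label{eq:birth}
\end{align}
The number $b_t$ is called the \emph{reset weight}. Each of $\beta_t(s,\cdot)$, $p_t$ and $\mu_t$ is a probability vector with positive entries.

This is the beamformer derived in \cite[Sec.~III-B]{usb}, with the same transition probabilities. It requires neither $n$ nor $k$. The pseudocode in \cite[Sec.~III-C]{usb} is a practical variant which, among other changes, replaces $\kappa$ by a running noise estimate; no claim is made about that variant.

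\subsection{Deriving the Upper Bound}\label{sec:proof}

\subsubsection{One snapshot}
Since $f''(z)=(z^2-\kappa)f(z)/\kappa^2$, the function $f$ is concave on $[-\sqrt\kappa,\sqrt\kappa]$, which contains all the outputs by \eqref{eq:range}. By Jensen's inequality, the denominators in \eqref{eq:inner} and \eqref{eq:outer} are at most $f(z_s[t])$ and $f(z_u[t])$, respectively. Hence, for $j\ge s$,
\begin{align}
\frac{\beta_{j+1}(s,d)}{\beta_j(s,d)}\cdot\frac{\mu_j(s)}{p_j(s)}
&\ge\frac{f(z_{s,d}[j])}{f(z_s[j])}\cdot\frac{f(z_s[j])}{f(z_u[j])}\nonumber\\
&=\exp\left(\frac{z_u[j]^2-z_{s,d}[j]^2}{2\kappa}\right). \label{eq:snapshot}
\end{align}

\subsubsection{One interval}
Let $m=t-s\ge1$. Multiplying \eqref{eq:snapshot} over $j=s,\dots,t-1$ and using \eqref{eq:stay} gives
\[
e^{r_d(s,t)/(2\kappa)}\le\frac{\beta_t(s,d)}{\beta_s(s,d)}\cdot\frac{\mu_{t-1}(s)}{b_s}\cdot\prod_{a=1}^{m-1}\left(1-\frac1{2a}\right)^{-1}.
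\]
The first factor is at most $D+1$. In the second, $\mu_{t-1}(s)$ is at most $1$, and by \eqref{eq:birth} it is also at most $2mb_t$. The third is at most $2\sqrt m$, because $(1-\frac1{2a})^2\ge\frac{a-1}{a}$ and so
\[
\prod_{a=1}^{m}\left(1-\frac1{2a}\right)^{2}\ge\frac14\prod_{a=2}^{m}\frac{a-1}{a}=\frac1{4m}.
\]
Thus every interval and every member of the bank satisfy
\begin{equation}
e^{r_d(s,t)/(2\kappa)}\le 2(D+1)\sqrt m\;\frac{\min\{2mb_t,\,1\}}{b_s}. \label{eq:interval}
\end{equation}

\subsubsection{The regret bound}
Multiply \eqref{eq:interval} over the oracle's segments, of lengths $m_1,\dots,m_{k+1}$. Use the first entry of the minimum on the first $k$ segments and the second entry on the last. All reset weights cancel except $b_1=1$, leaving
\[
e^{R_k[n]/(2\kappa)}\le 2^{2k+1}(D+1)^{k+1}\sqrt{m_1^3\cdots m_k^3\,m_{k+1}}.
\]
Under the root is a product of $3k+1$ numbers whose sum is at most $3n$. By the arithmetic--geometric mean inequality, it is at most $(3n/(3k+1))^{3k+1}$. Taking logarithms proves the following.

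\medskip
\noindent\textbf{Theorem.} \emph{For every data sequence and bank satisfying \eqref{eq:range}, and simultaneously for all $n$ and all $0\le k<n$,}
\begin{equation}
\begin{aligned}
R_k[n]\le B_{k,n}\triangleq{}&2A_xA_w(k+1)\ln(D+1)\\
&+A_xA_w(3k+1)\ln\frac{3n}{3k+1}\\
&+A_xA_w(2k+1)\ln4.
\end{aligned}\label{eq:main}
\end{equation}

For $k\ge1$ one has $3n/(3k+1)\le n/k$. Hence \eqref{eq:main} gives the bound of \cite{usb},
\begin{equation}
\begin{aligned}
R_k[n]\le{}&2A_xA_w(k+1)\ln(D+1)\\
&+A_xA_w(3k+1)\ln\frac nk+O(k),
\end{aligned}\label{eq:source}
\end{equation}
with the remainder identified as $A_xA_w(2k+1)\ln 4$. It also covers $k=0$, where \eqref{eq:source} is undefined.

\subsection{Remarks on the Argument}
The Jensen step is the usual one for exponentially concave losses \cite{plg}, and it also appears in \cite{usb}. The product over $a$ is the KT probability of a run of zeros, and its estimate is the classical one for the Wallis product. The contribution here is the arrangement of these facts into \eqref{eq:interval}.

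That inequality also gives a local guarantee, which is not stated in \cite{usb}. By \eqref{eq:birth}, $b_s\ge1/(2s)$. Whatever happened before time $s$, it follows that
\begin{equation}
r_d(s,t)\le2\kappa\ln\left(4(D+1)\,s\sqrt{t-s}\right).
\end{equation}

\section{The Hindsight Capon Oracle}\label{sec:capon}
Two oracles appear in \cite{usb}. The per-segment inequality that produces the term $\ln(D+1)$ compares with the best of $D+1$ DMR beamformers, and the final definition of regret uses comparison weights that vary within a segment. This is the oracle in \eqref{eq:regret}. The derivation in \cite{usb} opens, however, with a different one, which applies to each segment the fixed Capon vector fitted to that entire segment. The two cannot be interchanged. This section shows that \eqref{eq:source} is false for the second oracle and then gives a bound that holds for it.

\subsection{A Dimension-Dependent Term Is Necessary}
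The construction follows the Bayesian lower bounds for sequential regression \cite{vovk,singer}, using the van Trees inequality as in \cite{gaillard}. That inequality \cite{gill} concerns a parameter $\theta$ with a smooth density $q$ on a compact interval, vanishing at the endpoints, and data from a smooth family with Fisher information $I(\theta)$. It states that every estimator satisfies
\[
\E(\hat\theta-\theta)^2\ge\left(\E I(\theta)+\textstyle\int (q')^2/q\right)^{-1}.
\]

Fix $A_x=2$, $A_w\ge5$ and an integer $M>4\kappa$. Let $\e_0,\dots,\e_M$ be the standard basis of $\mathbb{R}^{M+1}$, and let $\sv=\e_0$. Consider any causal distortionless beamformer with $\|\w[t]\|^2\le A_w$. The USB, over any admissible bank, is one.

The record has two halves, each made of $M$ blocks of $T$ snapshots, so that $n=2MT$. Independently for each block, $\theta$ is drawn from the density $\sqrt M\cos^2(\pi\sqrt M\theta/2)$ on $|\theta|\le M^{-1/2}$, for which $\int(q')^2/q=\pi^2M$. In block $l$ of either half the snapshots are $y\e_0+\e_l$, where, given $\theta$, the signs $y=\pm1$ are independent with mean $\theta$.

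In that block the beamformer outputs $y+w_l$, where $w_l$ is coordinate $l$ of its current weight vector. Its expected power exceeds that of $y-\theta$ by $\E(w_l+\theta)^2$. After $j$ snapshots of the block, the Fisher information is $j/(1-\theta^2)\le2j$, and earlier blocks are independent of $\theta$. The excess is therefore at least $1/(2j+10M)$. The Capon vector of each half does at least as well as the distortionless vector whose coordinate $l$ is the value $-\theta$ of block $l$. The regret $R^*$ against the two Capon vectors thus satisfies
\[
\E R^*\ge2M\sum_{j=0}^{T-1}\frac1{2j+10M}\ge M\ln\frac{n}{10M^2}.
\]

The Capon vectors can also be required to obey the norm bound. Each equals $(1,-\bar{\mathbf y})$, where $\bar{\mathbf y}$ lists the block averages of the signs in its half. The corresponding parameter vector $\boldsymbol\theta$ satisfies $\|\boldsymbol\theta\|\le1$ and $\E\|\bar{\mathbf y}-\boldsymbol\theta\|^2\le M/T$. By Markov's inequality, both Capon vectors have squared norm at most $5$ outside an event of probability at most $2M/T$. Since $R^*\le\kappa n$, that event contributes at most $4\kappa M^2$ to $\E R^*$. For every large $T$, there is consequently a record obeying all the norm bounds on which
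\begin{equation}
R^*\ge M\ln\frac{n}{10M^2}-4\kappa M^2. \label{eq:lower}
\end{equation}
For $k=1$, the right side of \eqref{eq:source} is $4\kappa\ln n+O(1)$. As $M>4\kappa$, it is eventually exceeded by \eqref{eq:lower}, even if the remainder is allowed to depend on $N$ and $D$.

\subsection{A Bound With the Additional Term}
Suppose that one member of the bank is the MPDR beamformer with diagonal loading $\lambda>0$, subject like the others to \eqref{eq:range}. It is compared with fixed weights by the standard log-determinant argument for recursive least squares \cite{azoury,vovk}. On a segment $[s,t)$ of length $m$, put
\begin{gather*}
\Sm_j=\lambda\mathbf I+\sum_{l=s}^{j-1}\x[l]\x^T[l],\qquad g_j=\x^T[j]\Sm_j^{-1}\x[j],\\
J_j=\min_{\sv^T\w=1}\w^T\Sm_j\w=\frac{1}{\sv^T\Sm_j^{-1}\sv}.
\end{gather*}
The MPDR output is $\zeta_j=J_j\sv^T\Sm_j^{-1}\x[j]$, and the Sherman--Morrison identity gives
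\[
\frac1{J_j}-\frac1{J_{j+1}}=\frac{\zeta_j^2}{J_j^2(1+g_j)}.
\]
Multiplying by $J_jJ_{j+1}\ge J_j^2$ shows that $\zeta_j^2/(1+g_j)\le J_{j+1}-J_j$. The rest of $\zeta_j^2$ satisfies
\[
\frac{\zeta_j^2g_j}{1+g_j}\le\kappa\ln(1+g_j)=\kappa\ln\frac{\det\Sm_{j+1}}{\det\Sm_j}.
\]
Both bounds telescope. Moreover, $\det\Sm_t\le(\operatorname{tr}\Sm_t/N)^N$, and $J_t\le\w^T\Sm_t\w$ for every distortionless $\w$. Therefore
\[
\sum_{j=s}^{t-1}\left(\zeta_j^2-(\w^T\x[j])^2\right)\le\lambda\|\w\|^2+\kappa N\ln\left(1+\frac{mA_x}{N\lambda}\right).
\]
Sum over the segments, use the concavity of the logarithm, and add \eqref{eq:main}. For every segmentation and all distortionless $\w_1,\dots,\w_{k+1}$, including the hindsight Capon vectors,
\begin{multline}
\sum_{i=1}^{k+1}\sum_{j=t_{i-1}}^{t_i-1}\left(z_u[j]^2-(\w_i^T\x[j])^2\right)
\le B_{k,n}+\lambda\sum_{i=1}^{k+1}\|\w_i\|^2\\
+\kappa N(k+1)\ln\left(1+\frac{nA_x}{(k+1)N\lambda}\right).
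\end{multline}
By \eqref{eq:lower}, the coefficient of $\ln n$ in any such bound must grow at least linearly with $N$.

\section{Conclusion}
The regret bound for the universal switching beamformer follows from a single inequality on intervals, in which the beamformer's reset weight appears at both ends. Multiplying that inequality over the segments cancels the reset weights and gives the constants of \cite{usb} with an explicit remainder. The result holds for any bounded bank of restarted beamformers. When the bank contains the loaded MPDR beamformer, logarithmic regret also holds against Capon weights fitted in hindsight, at a cost in the array dimension that cannot be avoided.

\end{document}
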